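\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\eps}{\epsilon}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\dtv}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\KL}[2]{\mathsf{KL}\big({#1}\,\big\|\,{#2}\big)}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Bin}{\textnormal{Bin}}
\newcommand{\sign}{\textnormal{sign}}
\newcommand{\gap}{\textnormal{Coverage gap}}
\newcommand{\Jcal}{\mathcal{J}}

\title{Conformal Prediction Under Adaptive Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction loses little coverage when independent observations drift
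slowly in distribution. We study adaptive drift, where the distribution of each
observation may depend on the earlier ones through an unknown mechanism. Suppose
that, over a calibration window of $m$ points, the conditional laws stay within
a factor $1\pm\theta$ of the first one. For independent data the loss of
coverage is $O(\theta)$. For adaptive data, we show that the worst-case loss of
full conformal prediction has order $\theta\sqrt{\log m}$ over symmetric
algorithms, and order $\theta\sqrt m$ over nonsymmetric algorithms run with a
random swap. If instead the conditional law changes by a factor of at most
$1\pm\eps$ per step, the orders are $\eps m$, as for independent data, and
$\eps m^{3/2}$. Erasing each training point with probability $\delta\le1/2$
replaces $m$ by $\min\{m,1/\delta\}$ in the extra factors $\sqrt{\log m}$ and
$\sqrt m$. Any fixed erasure rate thus restores the rates for independent data,
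for every algorithm. All these rates, capped at one, are sharp up to constants
depending on the coverage level and an additive $O(1/m)$. If adaptive drift is
controlled only in total variation, coverage can tend to zero even with erasure.
The main tool is an entropy inequality that bounds how well a fresh point can be
identified in the unordered sample of an adaptive process.
\end{abstract}

\section{Introduction}

Full conformal prediction turns any symmetric regression algorithm into a
prediction set. Given training points $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, and a test
feature $X_{n+1}$, it returns a set $\Ch_n(X_{n+1})$ that contains $Y_{n+1}$ with
probability at least $1-\alpha$ if the $n+1$ points are exchangeable
\citep{vovk}. For other data, we would like to bound
\[
\gap=(1-\alpha)-\PP{Y_{n+1}\in\Ch_n(X_{n+1})}.
\]

\citet{bcrt} extended the method to weighted quantiles and nonsymmetric
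algorithms. They bounded its coverage gap by a weighted average of the total
variation distances $\dtv(Z,Z^k)$, where $Z=(Z_1,\dots,Z_{n+1})$ and $Z^k$ is
this sequence with entries $k$ and $n+1$ exchanged. That bound holds for every
joint distribution. To turn it into a statement about drift, they assume that the
data points are independent, in which case
$\dtv(Z,Z^k)\le2\dtv(Z_k,Z_{n+1})$. Their results on gradual drift, changepoints
and Huber contamination all assume independence.

\subsection{Beyond independence}

Drift is often a response to the data. A deployed model is updated on past
observations and then influences future ones \citep{perdomo}, or an experimenter
corrects an imbalance in the sample. We call such drift \emph{adaptive}, and
describe it by the random distributions
\[
P_i=\Law(Z_i\mid Z_1,\dots,Z_{i-1}).
\]
Our question is whether the coverage gap is small when the $P_i$ are close to
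one another, with no assumption on how they depend on the past and no stability
assumption on the algorithm.

The swap distances do not answer this question. Consider the biased coin design
of \citet{efron}, where $Z_i\in\{-1,1\}$ has conditional mean
$-\theta\cdot\sign(Z_1+\dots+Z_{i-1})$ for a small fixed $\theta>0$. Every $P_i$
is within a factor $1\pm\theta$ of a fair coin. The partial sums form a positive
recurrent chain, and their average over the times in $(n/2,n]$ tends to zero.
Exchanging entries $k\le n/2$ and $n+1$ shifts this average by $Z_{n+1}-Z_k$.
Hence $\dtv(Z,Z^k)\ge(1-\theta)/2-o(1)$ for all such $k$ as $n\to\infty$, however
small $\theta$ is. Each later observation says very little about $Z_k$, but
together they reveal that it has been moved.

\subsection{Our contributions}

We determine the worst-case coverage gap under adaptive drift when the method is
calibrated on the last $m$ training points. Ordinary full conformal prediction is
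the case $m=n$. Under \emph{bounded} drift, the $P_i$ in this window stay within a
factor $1\pm\theta$ of the first one. Under \emph{gradual} drift, each is within a
factor $1\pm\eps$ of the previous one. We also allow a preprocessing step that
erases each training point with probability $\delta$. The existing methods are
the case $\delta=0$. Table~\ref{tab} gives the results.

\begin{table}[ht]\centering
\begin{tabular}{l|cc}
&Bounded drift&Gradual drift\\\hline
Independent data, any algorithm&$\theta$&$\eps m$\\[2pt]
Adaptive data, symmetric algorithm&$\theta\sqrt{1+\log L}$&$\eps m$\\[2pt]
Adaptive data, any algorithm&$\theta\sqrt L$&$\eps m\sqrt L$
\end{tabular}
\caption{Order of the worst-case coverage gap, where $L=\min\{m,1/\delta\}$ and
$0\le\delta\le1/2$. The upper bounds in the first row follow from \citet{bcrt}.
The other rows are Theorem~\ref{thm:sharp}. Rates are capped at one, and hold up
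to constants depending on $\alpha$ and an additive $O(1/m)$.}
\label{tab}
\end{table}

Our main result is the second row. It rests on a bound for the unmodified full
conformal method: if $P_i\ge P_*/2$ for a fixed distribution $P_*$ and all
$i\le n$, then for every symmetric algorithm,
\begin{equation}\label{eq:preview}
\gap\le\E\,\dtv(P_{n+1},P_*)
+2\left(\sum_{i=1}^n\frac{\E\,\chi^2(P_i\,\|\,P_*)}{n+1-i}\right)^{1/2}.
\end{equation}
Each training point is charged in inverse proportion to its age. The bound does
not involve the dimension of the data, and needs no Markov, mixing or
stationarity condition. The logarithm from the harmonic sum is necessary: for
every fixed $\theta>0$, the worst-case coverage of full conformal prediction tends
to zero as $n\to\infty$. Under gradual drift, a reordering argument removes the
logarithm, and adaptivity costs only a constant factor.

The third row shows that nonsymmetric algorithms are much more fragile, although
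the guarantees for independent data are the same for both kinds. Random erasure
repairs this. For the erased method we prove a relative entropy bound that holds
for every joint distribution, every algorithm and all nondecreasing weights.

Finally, our conditions on likelihood ratios cannot be replaced by the
corresponding conditions in total variation. Under those, coverage can tend to
zero in a regime where the gap for independent data vanishes
(Proposition~\ref{prop:tv}).

\section{Background and related work}\label{sec:background}

Data take values in a standard Borel space $\mathcal Z=\mathcal X\times\mathbb R$.
Algorithms are deterministic and measurable, and $[n]=\{1,\dots,n\}$.

\paragraph{Nonexchangeable conformal prediction.}

The method of \citet{bcrt} takes fixed tags $t_1,\dots,t_{n+1}$ and fixed weights
$w_1,\dots,w_n\in[0,1]$. Put $w_{n+1}=1$ and
$\tilde w_i=w_i/\sum_{j=1}^{n+1}w_j$. An index $K$ is drawn independently of the
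data, with $\PP{K=i}=\tilde w_i$. For a candidate response $y$, an algorithm $\alg$
is run on the tagged points $Z_1,\dots,Z_n,(X_{n+1},y)$, after points $K$ and $n+1$
have changed places and with the tags left in place. Let $R_i^y$ be the absolute
residual of the original $i$th point under the fitted model $\muh$. The prediction
set is
\begin{equation}\label{eq:method}
\Ch_n(X_{n+1})=\left\{y: R_{n+1}^y\le
\mathsf Q_{1-\alpha}(R^y;\tilde w)\right\},
\end{equation}
where $\mathsf Q_{1-\alpha}(R^y;\tilde w)$ is the smallest $(1-\alpha)$-quantile of
the distribution with mass $\tilde w_i$ at $R_i^y$. We call $\alg$ \emph{symmetric}
if it ignores the tags and the order of its input. The swap then has no effect.

We use two results from that paper. Its Theorem~2 implies that, for every joint
distribution and every algorithm,
\begin{equation}\label{eq:bcrt}
\gap\le\sum_{k=1}^n\tilde w_k\,\dtv(Z,Z^k).
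\end{equation}
Its Lemma~3 implies that, for $w_i\in[0,1]$ and independent Bernoulli variables
$B_i$ with means at least $p>0$,
\begin{equation}\label{eq:inverse}
\E\left[\frac1{1+\sum_iw_iB_i}\right]\le\frac1{p\,(1+\sum_iw_i)}.
\end{equation}
In particular, $\E[1/(1+\Bin(t,p))]\le1/(p(t+1))$.

\paragraph{Further related work.}

Later analyses of drift by \citet{han2024}, \citet{liang} and \citet{cheng} assume
independent observations. The full conformal result of \citet{liang} also assumes
a stable algorithm. \citet{fannjiang} and \citet{prinster} allow feedback, but need
to know the likelihood ratios that it induces. \citet{gibbs} allow arbitrary
sequences, and control the long-run frequency of errors rather than coverage at a
given time. \citet{unify} bound the gap of many conformal methods by a total
variation distance that conditions on partial information, such as the unordered
sample. Our results for symmetric algorithms can be viewed as estimates of a
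distance of that kind.

For time series, \citet{oliveira}, \citet{pananjady} and \citet{zhai} analyze split
conformal prediction, and \citet{lee} study risk control along one trajectory.
\citet{jiang} modify the jackknife and use algorithmic stability. That literature
allows strong dependence that fades with time. Our setting is complementary: the
dependence is weak at each step, but may have unlimited memory, and an arbitrary
algorithm is fitted on the calibration points.

Bounded adaptive drift is a version of the random source of \citet{sv}. The closest
probabilistic result that we know is due to \citet{bernardini}. They consider a
Markov chain whose transition density is uniformly within $\theta$ of one. Under
H\"older and metric entropy conditions, they show that its unordered sample is
within $O(\theta)$ of an i.i.d.\ one in total variation. Theorem~\ref{thm:sharp}
rules out such a conclusion for general adaptive processes.

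Three ingredients of our proofs have precedents. Splitting each conditional law
into a fresh draw and a remainder is used by \citet{bernardini}, and in privacy
amplification by shuffling \citep{balle,feldman}. Lemma~\ref{lem:erase} is a
standard form of the inequality of \citet{han1978}; see also \citet{verdu}.
Checksums were used by \citet{bian} to show that training-conditional coverage can
fail.

\section{Adaptive drift and random erasure}

\subsection{Measuring drift through conditional laws}

Fix $m\le n$, and let $a=n+1-m$ and $W=\{a,\dots,n\}$. The \emph{window weights} are
$w_i=1$ for $i\in W$ and $w_i=0$ for $i<a$. Points before the window may have any
distribution, and the algorithm may still use them. For $\theta,\eps\in(0,1/2]$, we
say that the drift is \emph{$\theta$-bounded} if, almost surely,
\begin{equation}\label{eq:bounded}
(1-\theta)P_a\le P_i\le(1+\theta)P_a\qquad\text{for }a\le i\le n+1,
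\end{equation}
and \emph{$\eps$-gradual} if, almost surely,
\begin{equation}\label{eq:gradual}
(1-\eps)P_i\le P_{i+1}\le(1+\eps)P_i\qquad\text{for }a\le i\le n.
\end{equation}
These are inequalities between measures. None of the methods needs to know
$\theta$, $\eps$ or the $P_i$.

\subsection{The erasure step}

Fix $\delta\in[0,1)$. Draw $S\subseteq[n]$, independently of the data, by keeping
each index independently with probability $1-\delta$. Then run~\eqref{eq:method} on
the training points indexed by $S$, with their original tags and weights $w_i$, and
with the normalized weights recomputed. We call this the method \emph{with erasure
rate $\delta$}. Throughout, $1/0=\infty$.

A subset of exchangeable points, chosen independently of their values, is
exchangeable. By~\eqref{eq:bcrt}, erasure therefore preserves coverage of at least
$1-\alpha$ for exchangeable data.

\section{Theory}

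\subsection{Lower bounds on coverage}

We begin with symmetric algorithms. The first theorem is stated for a Huber model
in which the contaminating distributions are chosen adaptively.

\begin{theorem}[Symmetric algorithms]\label{thm:sym}
Use window weights, a symmetric algorithm and erasure rate $\delta\in[0,1)$. Let
$\gamma\in(0,1)$, and suppose that
\[
P_i=(1-\gamma)P_*+\gamma P_i'\qquad\text{for }i\in W,
\]
where the distribution $P_*$ may depend on $Z_1,\dots,Z_{a-1}$, and the distribution
$P_i'$ may depend on $Z_1,\dots,Z_{i-1}$. Then
\[
\gap\le\E\,\dtv(P_{n+1},P_*)+
\left(\frac{8\gamma}{1-\gamma}\sum_{i\in W}
\frac{\E\,\KL{P_i'}{P_*}}{\max\{n+1-i,\ \delta m\}}\right)^{1/2}.
\]
If $\delta=0$, the factor $8$ can be omitted.
\end{theorem}

The fraction $\gamma$ need not be small. Taking $\gamma=1/2$ and $P_i'=2P_i-P_*$
gives $\KL{P_i'}{P_*}\le4\chi^2(P_i\,\|\,P_*)$, and hence~\eqref{eq:preview}. For
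gradual drift this would give a gap of order $\eps m\sqrt{\log m}$. The next theorem
removes the logarithm.

\begin{theorem}[Symmetric algorithms, gradual drift]\label{thm:gradual}
Use window weights, a symmetric algorithm and erasure rate $\delta\in[0,1)$. If the
drift is $\eps$-gradual, then $\gap\le17\,\eps m$.
\end{theorem}

We now allow any algorithm, and make no assumption on the data.

\begin{theorem}[Arbitrary algorithms]\label{thm:any}
Use weights $0\le w_1\le\dots\le w_n\le1$, any algorithm and erasure rate
$\delta\in[0,1)$. For $b\in[n]$ let
\[
m_b=n+1-b,\qquad L_b=\min\{m_b,1/\delta\},\qquad
u_b=m_b(\tilde w_b-\tilde w_{b-1}),
\]
where $\tilde w_0=0$ and the $\tilde w_b$ are the normalized weights before erasure.
Then $\sum_bu_b\le1$ and, for every joint distribution,
\[
\gap\le\sum_{b:\,u_b>0}u_b\left\{2\,\E\,\dtv(P_{n+1},P_b)+
\left(\frac{2L_b}{m_b}\sum_{i=b}^n\E\,\KL{P_i}{P_b}\right)^{1/2}\right\}.
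\]
\end{theorem}

Without erasure, the square root contains the sum of the relative entropies over a
window. With a fixed erasure rate, it contains at most a constant times their
average.

\subsection{Upper bounds on worst-case coverage}

\begin{theorem}[Sharp rates]\label{thm:sharp}
Fix $\alpha\in(0,1)$. Use window weights with $n\ge m\ge2$ and erasure rate
$\delta\in[0,1/2]$, and let $\theta,\eps\in(0,1/2]$. Choose one of the four adaptive
cases in Table~\ref{tab}, and let $r$ be its entry. Then
\[
c\min\{1,r\}-\frac Cm\ \le\ \sup\,(\gap)\ \le\ 17\,r,
\]
where $c,C>0$ depend only on $\alpha$. The supremum is over all feature spaces and
all joint distributions, tags and algorithms allowed in that case.

Suppose further that $\delta=0$, $m\to\infty$ and $r\to\infty$. Then the infimum of
the coverage probability tends to zero for symmetric algorithms under bounded drift,
and for arbitrary algorithms under either kind of drift.
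\end{theorem}

For independent data, $\dtv(P_i,P_{i+1})\le\eps$ is enough to give a gap of at most
$\eps m$. This statement has no adaptive counterpart, as the choice $\eps=m^{-3/2}$
shows in the following result.

\begin{proposition}[Total variation is not enough]\label{prop:tv}
Fix $\alpha\in(0,1)$ and $\delta\in[0,1/2]$, and use window weights. If $m\to\infty$
and $\eps m^2\to\infty$, there are symmetric algorithms and joint distributions with
$\dtv(P_i,P_{i+1})\le\eps$ almost surely for all $i\in W$, for which the coverage
probability tends to zero.
\end{proposition}

\subsection{Remarks on the theorems}

\paragraph{Why coverage can fail.}

An algorithm causes undercoverage by guessing which of its inputs is the test point.
Adaptive drift lets later points carry weak parity checks on earlier ones. An
algorithm that sees the order can pool $m$ such signals, which gives $\theta\sqrt m$.
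In our construction for symmetric algorithms, there is one usable signal for each
dyadic range of ages, which gives $\theta\sqrt{\log m}$. Erasure destroys most checks
that involve many more than $1/\delta$ points. The theorems show that no other
mechanism does substantially better.

\paragraph{Pre-fitted models.}

The extra factors come from fitting and calibrating on the same points. Suppose the
model is fixed before the window, and the drift is $\theta$-bounded. Then every
conditional distribution function of the residuals is within $\theta/2$ of the first,
and a quantile coupling with i.i.d.\ uniform variables gives a gap of at most
$\theta$. Erasure attains this order while fitting on most of the recent data.

\paragraph{Limits of the results.}

The sharp rates are proved for window weights. For other nondecreasing weights we
have only Theorem~\ref{thm:any}. The lower bounds on the gap use algorithms designed
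to fail, and we do not claim that common algorithms behave in this way. Our bounds are
not informative when the past changes the next conditional law by a large amount, as
in a strongly autocorrelated series.

\subsection{Examples}\label{sec:examples}

\paragraph{Bounded drift.}

Under~\eqref{eq:bounded}, $\dtv(P_{n+1},P_a)\le\theta/2$ and
$\chi^2(P_i\,\|\,P_a)\le\theta^2$. Comparison with an integral gives
$\sum_{j=1}^m1/\max\{j,\delta m\}\le1+\log L$. Theorem~\ref{thm:sym}, with $P_*=P_a$
and $\gamma=1/2$, bounds the gap for symmetric algorithms by
\[
\theta/2+\theta\sqrt{32(1+\log L)}\le7\theta\sqrt{1+\log L}.
\]
For any algorithm, Theorem~\ref{thm:any} gives
$\theta+\theta\sqrt{2L}\le3\theta\sqrt L$. Both bounds apply to the biased coin design
in the introduction.

\paragraph{Gradual drift.}

Suppose that the inequalities in~\eqref{eq:gradual} hold from time $b$ on, and put
$t=\eps m_b$. Then $\dtv(P_{n+1},P_b)\le t/2$, and $1-t\le dP_i/dP_b\le e^t$ for
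$b\le i\le n$. It follows that $\KL{P_i}{P_b}\le3t^2$: use the $\chi^2$ bound
$(e^t-1)^2$ if $t\le1$, and the bound $t$ if $t>1$. The expression in braces in
Theorem~\ref{thm:any} is therefore at most $\eps m_b(1+\sqrt{6L_b})$. For window
weights, the gap is at most $4\eps m\sqrt L$. With Theorem~\ref{thm:gradual} and the
previous paragraph, this proves the upper bounds in Theorem~\ref{thm:sharp}.

\paragraph{Geometric weights.}

Let $w_i=\rho^{n+1-i}$ with $\rho\in(0,1)$, and assume the inequalities
in~\eqref{eq:gradual} for all $i\in[n]$. Summation by parts gives
$\sum_bu_bm_b=\sum_{k\le n}\tilde w_k(2m_k-1)\le2/(1-\rho)$. Hence, for every
algorithm and every $\delta\in(0,1)$,
\[
\gap\le\frac7{\sqrt\delta}\cdot\frac\eps{1-\rho}.
\]
For fixed $\delta$ this is the rate that \citet{bcrt} obtain for independent data.

\subsection{Extensions}

\paragraph{Other methods.}

The proofs of Theorems~\ref{thm:sym} and~\ref{thm:gradual} bound a total variation
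distance to exchangeability. For $m=n$ and $\delta=0$, they show that the randomly
permuted training sample, followed by the test point, is within the stated bound of
an exchangeable sequence. The bounds therefore apply to any prediction method that is
symmetric in the training points and valid under exchangeability. An example is the
jackknife+ with a symmetric algorithm, at level $1-2\alpha$ \citep{jack}.

\paragraph{Unobserved variables.}

All the guarantees may be applied conditionally on an auxiliary variable and then
averaged. This covers a drift mechanism that uses its own random seed.

\section{Proofs}

Here we prove Theorems~\ref{thm:sym}--\ref{thm:any}. The constructions for
Theorem~\ref{thm:sharp} and Proposition~\ref{prop:tv} are in Appendix~\ref{app}.

\subsection{Background: entropy and symmetrization}

We use the chain rule, joint convexity and data processing for relative entropy, as
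well as Pinsker's inequality $\dtv\le\sqrt{\mathsf{KL}/2}$. We also use the
Donsker--Varadhan inequality: for bounded $h\ge0$,
\begin{equation}\label{eq:dv}
\E_\beta\log h\le\KL\beta{\beta_0}+\log\E_{\beta_0}h.
\end{equation}

For a law $\nu$ on $\mathcal Z^t$, let $\overline\nu$ be the law obtained by permuting
the coordinates uniformly at random. If $\lambda$ is exchangeable, the chain rule
applied to the unordered sample gives
\begin{equation}\label{eq:proj}
\KL\nu\lambda=\KL\nu{\overline\nu}+\KL{\overline\nu}\lambda.
\end{equation}
Fix a distribution $P_*$, and call an independent draw from it \emph{fresh}. For a law
$\mu$ on $\mathcal Z^s$ with $\KL\mu{P_*^s}<\infty$, and for $\ell\ge1$, define
\[
I_\ell(\mu)=\KL{\overline\mu\otimes P_*^\ell}{\overline{\mu\otimes P_*^\ell}}.
\]
This measures how well $\ell$ fresh points can be identified after they are shuffled
into a sample from $\mu$. It is zero when $s=0$. It is convex in $\mu$, and does not
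change if the coordinates of $\mu$ are reordered. By~\eqref{eq:proj} with
$\lambda=P_*^{s+\ell}$,
\begin{equation}\label{eq:telescope}
I_\ell(\mu)=\KL{\overline\mu}{P_*^s}-\KL{\overline{\mu\otimes P_*^\ell}}{P_*^{s+\ell}}
=\sum_{j=0}^{ℓ-1}I_1(\mu\otimes P_*^j).
\end{equation}

Our goal is to bound $I_1$. The direct bound $I_1(\mu)\le\KL\mu{P_*^s}$ grows linearly
with the sample size. We improve it by an induction in which $\ell$ grows as we move
back in time.

\subsection{An entropy inequality with harmonic weights}

The key step is that appending one adaptive point increases $I_\ell$ by an amount that
does not grow with $\ell$.

\begin{lemma}\label{lem:step}
Let $\mu^+$ be a law on $\mathcal Z^{s+1}$ whose first $s$ coordinates have law $\mu$,
and suppose that $\kappa=\KL{\mu^+}{\mu\otimes P_*}<\infty$. Then
$I_\ell(\mu^+)\le I_\ell(\mu)+2\kappa$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
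Let $t=s+1+\ell$. We identify laws with their densities with respect to powers of
$P_*$. Let $f$ be the symmetric density of $\overline{\mu\otimes P_*^\ell}$. For
$z\in\mathcal Z^t$, let $z_{-j}$ omit coordinate $j$, and define the probability
densities
\[
f_j(z)=f(z_{-j}),\qquad u=\frac1{s+1}\sum_{j=1}^{s+1}f_j,\qquad
v=\frac1t\sum_{j=1}^tf_j.
\]
Put $\beta=\overline{\mu^+}\otimes P_*^\ell$ and
$\beta_0=\overline{\mu\otimes P_*}\otimes P_*^\ell$. Then $v=\overline{\beta_0}$, and
$\KL\beta{\beta_0}\le\kappa$ by data processing. In particular, $v>0$ almost surely
under both laws.

First we show that
\begin{equation}\label{eq:step1}
\KL\beta u\le I_\ell(\mu)+\kappa.
\end{equation}
Let $\beta'$ be obtained from $\mu^+\otimes P_*^\ell$ by randomly permuting only the
first $s$ coordinates. Without coordinate $s+1$, the laws $\beta'$ and $f_{s+1}$ have
marginals $\overline\mu\otimes P_*^\ell$ and $f$. Under $f_{s+1}$, that coordinate is
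fresh. Under $\beta'$, its conditional law given the others has expected relative
entropy at most $\kappa$ from $P_*$, by convexity. The chain rule gives
$\KL{\beta'}{f_{s+1}}\le I_\ell(\mu)+\kappa$. Randomly permuting the first $s+1$
coordinates maps $\beta'$ to $\beta$ and $f_{s+1}$ to $u$, which
proves~\eqref{eq:step1}.

Next we show that
\begin{equation}\label{eq:step2}
\E_{\beta_0}[u/v]\le1.
\end{equation}
Fix $j>s+1$. The function $f_j/v$ is symmetric in the coordinates other than $j$, and
symmetrizing $\beta_0$ over those coordinates gives $f_j$. By Cauchy--Schwarz,
\[
\E_{\beta_0}[f_j/v]=\int_{v>0}\frac{f_j^2}v\,dP_*^t\ge1.
\]
There are $\ell$ such indices, and $\sum_{j=1}^tf_j/v=t$. The first $s+1$ terms of this
sum therefore have total expectation at most $t-\ell=s+1$, which is~\eqref{eq:step2}.

Finally, $v$ is exchangeable and $u/v\le t$. By~\eqref{eq:proj} and~\eqref{eq:dv},
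\begin{align*}
I_\ell(\mu^+)=\KL\beta{\overline\beta}\le\KL\beta v
&=\KL\beta u+\E_\beta\log(u/v)\\
&\le\KL\beta u+\KL\beta{\beta_0}+\log\E_{\beta_0}[u/v].
\end{align*}
The right side is at most $I_\ell(\mu)+2\kappa$.
\end{proof}

Taking $\kappa=0$ shows that the terms of the sum in~\eqref{eq:telescope} are
nonincreasing in $j$. Consequently
\begin{equation}\label{eq:dilute}
\frac{I_\ell(\mu\otimes P_*)}\ell\le\frac{I_{\ell+1}(\mu)}{\ell+1}
\qquad\text{and}\qquad\frac{I_\ell(\mu)}\ell\le I_1(\mu).
\end{equation}

\begin{lemma}\label{lem:harmonic}
Let $\mu$ be the law of $(Z_1,\dots,Z_m)$, with conditional laws
$P_i=(1-\gamma)P_*+\gamma P_i'$, where $\gamma\in(0,1)$ and
$\kappa_i=\E\,\KL{P_i'}{P_*}<\infty$. Then, for all $\ell\ge1$,
\[
\frac{I_\ell(\mu)}\ell\le\frac{2\gamma}{1-\gamma}\sum_{i=1}^m\frac{\kappa_i}{\ell+m-i}.
\]
\end{lemma}

\begin{proof}
Let $\mu_i$ be the law of the first $i$ points. It has finite relative entropy by the
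chain rule. Put $G(i,\ell)=I_\ell(\mu_i)/\ell$, so that $G(0,\ell)=0$. We can write
$\mu_i=(1-\gamma)\,\mu_{i-1}\otimes P_*+\gamma\,\mu_{i-1}^+$, where $\mu_{i-1}^+$ draws
its last coordinate from $P_i'$. Convexity, \eqref{eq:dilute} and Lemma~\ref{lem:step}
give
\[
G(i,\ell)\le(1-\gamma)\,G(i-1,\ell+1)+\gamma\,G(i-1,\ell)+\frac{2\gamma\kappa_i}\ell.
\]
Iterating from $i=m$ down to $i=1$ yields
\[
G(m,\ell)\le2\gamma\sum_{i=1}^m\kappa_i\,
\E\left[\frac1{\ell+\Bin(m-i,1-\gamma)}\right].
\]
The denominator stochastically dominates $1+\Bin(\ell+m-i-1,1-\gamma)$. Now
apply~\eqref{eq:inverse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

Condition on the data and the erasures before the window, so that $P_*$ is fixed.
Relabel the window as $[m]$ and the test point as $m+1$, and let $\mu$ be the law of
$(Z_1,\dots,Z_m)$. We may assume that all the relative entropies are finite.

\begin{lemma}\label{lem:reduce}
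Given that exactly $d$ points of the window are erased, the coverage gap of a symmetric
algorithm is at most
\[
\E\,\dtv(P_{m+1},P_*)+
\begin{cases}\sqrt{I_1(\mu)/2},&d=0,\\[2pt] \sqrt{2I_d(\mu)/d},&d\ge1.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $(A_1,\dots,A_m)\sim\overline\mu$, let $A=(A_1,\dots,A_{m-d})$, and let
$T_1,T_2,\dots$ be fresh. The coverage event is symmetric in the kept points, so we may
list them in random order. They then have the law of $A$. Replacing the test point by
$T_1$ changes the coverage probability by at most $\E\,\dtv(P_{m+1},P_*)$. If the kept
points and the test point were exchangeable, their residuals would be too, and coverage
would be at least $1-\alpha$. It remains to bound the distance from $(A,T_1)$ to an
exchangeable law. For $d=0$, this is Pinsker's inequality.

For $d\ge1$, put $D_j=A_{m-d+j}$. The vector $(A,D_1)$ is exchangeable. Let
$\lambda=\overline{\mu\otimes P_*^d}$, so that $(A,D_1,\dots,D_d,T_1,\dots,T_d)$ has
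relative entropy $I_d(\mu)$ from $\lambda$. Let
$V_j=(A,D_1,T_1,\dots,D_{j-1},T_{j-1})$. Under $\lambda$, the coordinates $D_j$ and
$T_j$ have the same conditional law given $V_j$. Call it $\lambda_j$. Apply the chain
rule twice, once revealing each $D_j$ before $T_j$ and once after. This gives
\[
\sum_{j=1}^d\E\,\KL{\Law(D_j\mid V_j)}{\lambda_j}\le I_d(\mu),\qquad
\sum_{j=1}^d\E\,\KL{P_*}{\lambda_j}\le I_d(\mu).
\]
By the triangle, Pinsker and Jensen inequalities,
\[
\frac1d\sum_{j=1}^d\E\,\dtv\big(\Law(D_j\mid V_j),P_*\big)\le\sqrt{2I_d(\mu)/d}.
\]
By convexity, each summand is at least $\E\,\dtv(\Law(D_j\mid A),P_*)$, which equals
$\dtv((A,D_1),(A,T_1))$.
\end{proof}

Now $d\sim\Bin(m,\delta)$. Put $\ell=\max\{d,1\}\ge(1+d)/2$. By~\eqref{eq:inverse},
\[
\E\left[\frac1{\ell+m-i}\right]\le\min\left\{\frac1{m+1-i},\frac2{\delta m}\right\}
\le\frac2{\max\{m+1-i,\delta m\}}.
\]
Combine Lemmas~\ref{lem:harmonic} and~\ref{lem:reduce}, and use Jensen's inequality to
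average over $d$ and over the earlier data. This proves the theorem. If $\delta=0$, only
the case $d=0$ occurs, which removes the factor $8$.\qed

\subsection{Proof of Theorem~\ref{thm:gradual}}

Condition and relabel as above, and take $P_*=P_1$. We may assume $\eps m\le1/8$, since
otherwise the bound exceeds one. We will generate the same unordered sample in a
different order, in which few of the late draws are adaptive.

Let $g_i=dP_i/dP_*$, which depends on $z_1,\dots,z_{i-1}$. By~\eqref{eq:gradual},
$|g_{k+1}-g_k|\le\eps e^{\eps m}\le2\eps$. Define $q_0=1$ and
\[
q_k=1+2m(g_{k+1}-g_k),\qquad1\le k<m.
\]
Then $|q_k-1|\le4\eps m\le1/2$, and $q_k$ is a probability density that depends only on
$z_1,\dots,z_k$. Since $g_1=1$,
\[
g_i=\left(1-\frac{i-1}{2m}\right)q_0+\frac1{2m}\sum_{k=1}^{i-1}q_k.
\]
Let $\Lambda_1,\dots,\Lambda_m$ be independent labels. The label $\Lambda_i$ takes each
value in $[i-1]$ with probability $1/(2m)$, and is zero otherwise. Then $\mu$ is the
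mixture over $\Lambda$ of the laws $\mu_\Lambda$ with densities
\[
\prod_{i=1}^mq_{\Lambda_i}(z_i\mid z_1,\dots,z_{\Lambda_i}).
\]

Fix $\Lambda$. Give index $i$ the time $\tau_i=i$ if $\Lambda_i=0$, and
$\tau_i=\Lambda_i+\frac12$ otherwise. Sort the indices by time, breaking ties by index.
If $j\le\Lambda_i$, then $\tau_j\le j<\tau_i$. In the new order, therefore,
$q_{\Lambda_i}$ is the conditional density of $Z_i$ given the points before it.

Apply Lemma~\ref{lem:harmonic} in this order, with $\gamma=1/2$ and $\ell=1$. The
contaminating density of point $i$ is $2q_{\Lambda_i}-1$. Its relative entropy is zero if
$\Lambda_i=0$, and at most $(8\eps m)^2$ otherwise. If $N_i$ is the number of indices
that follow $i$ in the new order, we obtain
\[
I_1(\mu_\Lambda)\le128\,\eps^2m^2\sum_{i:\,\Lambda_i\ge1}\frac1{1+N_i}.
\]
Given $\Lambda_i=k\ge1$, every other index $j>k$ with $\Lambda_j=0$ follows $i$. So $N_i$
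stochastically dominates $\Bin(m-k-1,1/2)$, and the conditional mean of $1/(1+N_i)$ is at
most $2/(m-k)$. By convexity,
\[
I_1(\mu)\le\E\,I_1(\mu_\Lambda)\le128\,\eps^2m^2
\sum_{k=1}^{m-1}\sum_{i=k+1}^m\frac1{2m}\cdot\frac2{m-k}\le128\,\eps^2m^2.
\]
Also $\dtv(P_{m+1},P_*)\le\eps m/2$. By Lemma~\ref{lem:reduce} and~\eqref{eq:dilute}, the
gap is at most $\eps m/2+\sqrt{2I_1(\mu)}\le17\eps m$.\qed

\subsection{Proof of Theorem~\ref{thm:any}}

Write $Z_{<b}=(Z_1,\dots,Z_{b-1})$ and $W_b=\{b,\dots,n\}$. For $k\in W_b$ and
$T\subseteq W_b\setminus\{k\}$, define
\[
e_k(T)=\E\,\KL{\Law(Z_k\mid Z_{<b},Z_T)}{P_b}.
\]
The set $T$ may contain times after $k$. The next lemma bounds these quantities using
only conditional laws given the past.

\begin{lemma}\label{lem:erase}
For each $b\in[n]$,
\[
\sum_{k\in W_b}\E\,e_k\big((S\cap W_b)\setminus\{k\}\big)
\le L_b\sum_{i\in W_b}\E\,\KL{P_i}{P_b}.
\]
\end{lemma}

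\begin{proof}
Let $h(T)=\E\,\KL{\Law(Z_T\mid Z_{<b})}{P_b^{|T|}}$. By the chain rule, $h(W_b)$ is the
sum on the right, which we may assume finite, and $e_k(T)=h(T\cup\{k\})-h(T)$. Thus
$0\le e_k(T)\le h(W_b)$, which gives the bound with $m_b$ in place of $L_b$.

Let $T_p$ keep each element of $W_b$ independently with probability $p$, and let
$F(p)=\E\,h(T_p)$. This polynomial has derivative
$F'(p)=\sum_k\E\,e_k(T_p\setminus\{k\})$. By convexity, $e_k(T)$ is nondecreasing in $T$,
so $F'$ is nondecreasing. Hence $\delta F'(1-\delta)\le F(1)-F(1-\delta)\le h(W_b)$,
which gives the bound with $1/\delta$.
\end{proof}

For $k\in S$, let $\Delta_k(S)$ be the total variation distance between
$(Z_i)_{i\in S\cup\{n+1\}}$ and the same vector with entries $k$ and $n+1$ exchanged.
Applying~\eqref{eq:bcrt} given $S$,
\[
\gap\le\sum_{k=1}^n(1-\delta)\,w_k\,
\E\left[\frac{\Delta_k(S)}{1+\sum_{i\in S}w_i}\ \middle|\ k\in S\right].
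\]
By data processing, $\Delta_k(S)$ is nondecreasing in $S$. The reciprocal of the
denominator is nonincreasing. By the inequality of \citet{harris}, the expectation of
their product is at most the product of their expectations. Put
$\Delta_k=\E[\Delta_k(S)\mid k\in S]$. Then~\eqref{eq:inverse}, with $p=1-\delta$, gives
\begin{equation}\label{eq:layers}
\gap\le\sum_{k=1}^n\tilde w_k\Delta_k=\sum_{b=1}^n\frac{u_b}{m_b}\sum_{k\in W_b}\Delta_k.
\end{equation}
The same identity with $\Delta_k$ replaced by one shows that $\sum_bu_b\le1$.

Fix $b$, $S$ and $k\in S\cap W_b$, and let $T=(S\cap W_b)\setminus\{k\}$. In the vector
$(Z_{<b},Z_T,Z_k,Z_{n+1})$, replace first $Z_{n+1}$ and then $Z_k$ by conditionally
independent draws from $P_b$. The two replacements cost at most
$\E\,\dtv(P_{n+1},P_b)$ and $\sqrt{e_k(T)/2}$ in total variation. The resulting law is
invariant under the swap, so
\[
\Delta_k(S)\le2\,\E\,\dtv(P_{n+1},P_b)+\sqrt{2e_k(T)}.
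\]
The set $T$ is independent of the event $k\in S$. Average over $S$ and over $k\in W_b$,
and apply Jensen's inequality and Lemma~\ref{lem:erase}. Substituting
in~\eqref{eq:layers} completes the proof.\qed

\section{Discussion}

For independent data, the robustness of conformal prediction can be expressed in total
variation, and the same bound serves symmetric and nonsymmetric algorithms. Neither
statement survives adaptive drift. When the drift is measured by likelihood ratios and
the method is calibrated on a window, symmetry preserves the rate for independent data up
to a factor of order $\sqrt{\log m}$, and up to a constant if the drift is gradual. For
algorithms that use the order of the data, erasing a fixed fraction of the points
restores that rate.

Two questions remain. We do not know whether symmetric algorithms with geometric weights
attain the rate $\eps/(1-\rho)$ without erasure. We also do not know whether the harmonic
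bound holds for every process of finite relative entropy, without a common component
$P_*$ in the conditional laws.

\begin{thebibliography}{99}\small

\bibitem[Balle et~al.(2019)]{balle}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model.
In \emph{CRYPTO}, 2019.

\bibitem[Barber et~al.(2021)]{jack}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Predictive inference with
the jackknife+. \emph{Annals of Statistics}, 49(1), 2021.

\bibitem[Barber et~al.(2023)]{bcrt}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Conformal prediction beyond
exchangeability. \emph{Annals of Statistics}, 51(2), 2023. Results are numbered as in
arXiv:2202.13415.

\bibitem[Barber and Pananjady(2025)]{pananjady}
R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split
conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

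\bibitem[Barber and Tibshirani(2025)]{unify}
R.~F. Barber and R.~J. Tibshirani. Unifying different theories of conformal prediction.
arXiv:2504.02292, 2025.

\bibitem[Bian and Barber(2023)]{bian}
M.~Bian and R.~F. Barber. Training-conditional coverage for distribution-free predictive
inference. \emph{Electronic Journal of Statistics}, 17(2), 2023.

\bibitem[Cheng et~al.(2026)]{cheng}
C.~Cheng, R.~Liang, and R.~F. Barber. Rolling conformal prediction in sequential model
training. arXiv:2609.26951, 2026.

\bibitem[de~Bernardini et~al.(2016)]{bernardini}
D.~F. de~Bernardini, C.~Gallesco, and S.~Popov. On uniform closeness of local times of
Markov chains and i.i.d.\ sequences. arXiv:1610.02532, 2016.

\bibitem[Efron(1971)]{efron}
B.~Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58(3), 1971.

\bibitem[Fannjiang et~al.(2022)]{fannjiang}
C.~Fannjiang, S.~Bates, A.~N. Angelopoulos, J.~Listgarten, and M.~I. Jordan. Conformal
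prediction for the design problem. arXiv:2202.03613, 2022.

\bibitem[Feldman et~al.(2021)]{feldman}
V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: a simple and nearly
optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. In
\emph{NeurIPS}, 2021.

\bibitem[Han et~al.(2024)]{han2024}
E.~Han, C.~Huang, and K.~Wang. Distribution-free predictive inference under unknown
temporal drift. arXiv:2406.06516, 2024.

\bibitem[Han(1978)]{han1978}
T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control}, 36(2), 1978.

\bibitem[Harris(1960)]{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation
process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

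\bibitem[Jiang et~al.(2026)]{jiang}
H.~Jiang, R.~F. Barber, A.~Pananjady, and Y.~Xie. Leave a window out: modifying the
jackknife for predictive inference in time series. arXiv:2605.30292, 2026.

\bibitem[Lee and Matni(2024)]{lee}
B.~Lee and N.~Matni. Single trajectory conformal prediction. arXiv:2406.01570, 2024.

\bibitem[Liang et~al.(2026)]{liang}
J.~Liang, Z.~Ren, and Y.~Chen. Optimal training-conditional regret for online conformal
prediction. arXiv:2602.16537, 2026.

\bibitem[Oliveira et~al.(2024)]{oliveira}
R.~I. Oliveira, P.~Orenstein, T.~Ramos, and J.~V. Romano. Split conformal prediction and
non-exchangeable data. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Perdomo et~al.(2020)]{perdomo}
J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In
\emph{ICML}, 2020.

\bibitem[Prinster et~al.(2024)]{prinster}
D.~Prinster, S.~Stanton, A.~Liu, and S.~Saria. Conformal validity guarantees exist for any
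data distribution (and how to find them). arXiv:2405.06627, 2024.

\bibitem[Santha and Vazirani(1986)]{sv}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources.
\emph{Journal of Computer and System Sciences}, 33(1), 1986.

\bibitem[Verd\'u and Weissman(2008)]{verdu}
S.~Verd\'u and T.~Weissman. The information lost in erasures. \emph{IEEE Transactions on
Information Theory}, 54(11), 2008.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Zhai et~al.(2026)]{zhai}
P.~S. Zhai, M.~Cheng, and W.~B. Wu. Conformal coverage of time series: validity and
inference. arXiv:2609.33868, 2026.

\end{thebibliography}

\appendix

\section{Additional proofs}\label{app}

Relabel the window as $[m]$ and the test point as $m+1$. In every construction the
responses are zero and the algorithm ignores them, so the residual of a point is
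$|\muh(X_i)|$. Points before the window have a fixed dummy feature that is used nowhere
else, and the algorithm discards them. Let $N=1+|S\cap[m]|$. Since $\delta\le1/2$,
\eqref{eq:inverse} gives $\E[1/N]\le2/m$.

The upper bounds in Theorem~\ref{thm:sharp} were proved in Section~\ref{sec:examples}.
Sections~\ref{app:flag}--\ref{app:any} prove the rest of that theorem. By increasing $C$,
we may assume $m\ge8$. We write $c_0,c_1,\dots$ for positive absolute constants, and use
the convention $\sign(0)=0$.

\subsection{From identifying the test point to undercoverage}\label{app:flag}

The \emph{view} is what the algorithm sees of the $N$ points. For symmetric algorithms it
is the unordered set of their features. For arbitrary algorithms we take $t_i=i$, and the
view is the tagged sequence after the swap. In Sections~\ref{app:flag}--\ref{app:any},
each feature has an extra independent uniform coordinate, so that the features are
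distinct. A \emph{flag} is a function of the view that assigns a number $\phi\in[0,1]$ to
each of the $N$ points. Let $\phi_{\rm test}$ be its value at the test point and
$\bar\phi$ its average, and put $p=\E\phi_{\rm test}$ and $q=\E\bar\phi$.

\begin{lemma}\label{lem:flag}
For every flag there is an algorithm, symmetric if the view is unordered, with
\[
\gap\ge\min\{\alpha,1-\alpha\}\,(p-q)-4/m.
\]
If $\delta=0$ and $\alpha(m+1)\ge2$, it also fails to cover with probability at least
$p-2q/\alpha$.
\end{lemma}

\begin{proof}
Rank the points in increasing order of their conditional probability of being the test
point, given the view. Break ties by the uniform coordinate. Let $\muh$ map each of these
features to its rank, and all other features to zero. Put
$\alpha_N=\lfloor\alpha N\rfloor/N$. Coverage fails exactly when the test point has one of
the top $N\alpha_N$ ranks. As in the Neyman--Pearson lemma, this has probability at least
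$\E\psi_{\rm test}$ for every flag $\psi$ with $\bar\psi\le\alpha_N$.

For the first claim, take $\psi=\alpha_N+\min\{\alpha_N,1-\alpha_N\}(\phi-\bar\phi)$ and
use $|\alpha_N-\alpha|\le1/N$. For the second, take $\psi=\phi$ if $\bar\phi\le\alpha_N$
and $\psi=0$ otherwise. Then use $\alpha_N\ge\alpha/2$ and Markov's inequality.
\end{proof}

We also need an elementary bound. If $\sigma_1,\dots,\sigma_J$ are independent signs with
means at least $b\ge0$, then
\begin{equation}\label{eq:majority}
\E\,\sign(\sigma_1+\dots+\sigma_J)\ge c_0\min\{1,b\sqrt J\}.
\end{equation}
By monotonicity it suffices to treat equal means $b\le1/(2\sqrt J)$. The left side
vanishes at $b=0$. Its derivative in $b$ is at least
$\frac J2\PP{|\sigma_1+\dots+\sigma_{J-1}|\le1}$, which is at least a constant times
$\sqrt J$ in this range, by Stirling's formula.

\subsection{Symmetric algorithms under gradual drift}\label{app:indep}

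Let the points be independent, and let point $i$ carry a sign $\eta_i$ with mean
$\theta(i-1)/m$. This drift is $\theta$-bounded and $(2\theta/m)$-gradual. Flag the points
whose sign is $+1$. The test sign has mean $\theta$, and a uniformly chosen kept training
sign has mean at most $\theta/2$. Hence
\[
p-q\ge\frac\theta4\,\E[1-1/N]\ge\frac\theta8.
\]
Take $\theta=\min\{\eps m,1\}/2$ and apply Lemma~\ref{lem:flag}.

\subsection{Symmetric algorithms under bounded drift}

If $L$ is below a given absolute constant, the example in Section~\ref{app:indep}
suffices. So assume that $L$ is large. Recall that $L\le m$ and $\delta\le1/L$. Let
\[
\Jcal=\{j\in\mathbb N:2m/L\le2^j\le m/\sqrt L\},\qquad J=|\Jcal|,
\]
so that $\frac12\log_2L-2\le J\le\log_2L$. The \emph{age} of index $i$ is $m+1-i$. Let
$E_j$ be the set of indices with age in $[2^{j-1},2^j)$. These sets are disjoint. Call an
index \emph{early} if its age is at least $\max_{j\in\Jcal}2^j$.

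\paragraph{The process.}

For each $j\in\Jcal$, point $i$ has a cell label $C_i^j$, uniform on $[2^j]$, a spare fair
sign $\zeta_i^j$, and a sign $\xi_i^j$ defined as follows. Let $\omega_i^j$ be a sign with
mean $\theta$ if $i\in E_j$, and mean zero otherwise. Take all the $C,\zeta,\omega$
independent, and set
\[
\xi_i^j=\omega_i^j\prod_{l<i:\ C_l^j=C_i^j}\xi_l^j.
\]
The feature $X_i$ records $(C_i^j,\zeta_i^j,\xi_i^j)_{j\in\Jcal}$. Just after point $i$
enters a cell, the product of the signs in that cell is $\omega_i^j$. At each time at most
one coordinate is biased, so $P_i$ has density between $1-\theta$ and $1+\theta$ with
respect to the uniform law $P_1$. The drift is therefore $\theta$-bounded.

\paragraph{The parity statistics.}

For a point $k$ in the view, let $M$ be the set of other points in the view that share its
cell at scale $j$. Define $\sigma_k^j=\prod_{l\in M}\xi_l^j$ if $M$ is nonempty, and
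$\sigma_k^j=\zeta_k^j$ otherwise. This can be computed from the unordered view. For fixed
$k$ and given $S$, the $\sigma_k^j$ are independent over $j$.

Condition on $S$ and on the labels. Let $l_1<\dots<l_s$ be all the indices in this cell,
including $k$ and the erased ones. Suppose $M$ is nonempty. Then $\sigma_k^j$ is the
product of the $\omega_{l_t}^j$ over those $t\le s$ for which exactly one of $l_t,l_{t+1}$
lies in $M$, where $l_{s+1}$ counts as outside $M$. This product has at least one factor.
We obtain three facts about the conditional mean of $\sigma_k^j$.
\begin{enumerate}
\item[(i)] It always lies in $[0,\theta]$.
\item[(ii)] It is zero if $k$ is early and $M$ contains an early index. Indeed
$k\notin M$, so one of the factors then has an early index.
\item[(iii)] It is $\theta$ if $k=m+1$, no index in the cell is erased, and the last
training index in the cell lies in $E_j$.
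\end{enumerate}
Use the flag $\phi_k=\frac12\big(1+\sign\sum_j\sigma_k^j\big)$.

\paragraph{The test point.}

Call $S$ \emph{good} if at most $4m/L$ indices are erased and at least half of each $E_j$
is kept. By Markov's inequality, this has probability at least
$1-\frac14-2J/L\ge\frac12$. Fix a good $S$. The event in (iii) occurs if the cell of the
test point contains one kept index of $E_j$, no other index of age in $[1,2^j)$, and no
erased index. At most $2\cdot2^j$ indices are erased, so this has probability at least
\[
\frac{|E_j|}2\cdot2^{-j}\,(1-2^{-j})^{3\cdot2^j}\ge\frac1{256}.
\]
Thus $\E[\sigma_{m+1}^j\mid S]\ge\theta/256$ for good $S$, and by (i) it is nonnegative
for all $S$. By~\eqref{eq:majority},
\[
p-\tfrac12\ge c_1\min\{1,\theta\sqrt J\}.
\]

\paragraph{A typical point.}

Coupling with fair signs gives
\[
\E[\phi_k\mid S]-\tfrac12\le\tfrac12\sum_j\E[\sigma_k^j\mid S]\le J\theta/2.
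\]
Except with probability $2/L$, at most $m/2$ indices are erased. In that case, at most a
fraction $2/\sqrt L$ of the points in the view are not early. Also, each early point has
at least $m/4$ other early points in the view. None of these shares its cell at scale $j$
with probability at most $(1-2^{-j})^{m/4}\le e^{-\sqrt L/4}$. By (i) and (ii),
\[
q-\frac12\le\frac{J\theta}2\left(\frac2L+\frac2{\sqrt L}+e^{-\sqrt L/4}\right).
\]
For large $L$ this is at most $c_1\theta/2$. Hence
$p-q\ge\frac{c_1}2\min\{1,\theta\sqrt J\}$, and Lemma~\ref{lem:flag} gives the lower bound.

\paragraph{Vanishing coverage.}

Let $\delta=0$, so that $L=m$, and suppose that $\theta^2J\to\infty$. Flag the points with
$\sum_j\sigma_k^j>\theta J/512$. This sum has variance at most $J$. Its mean is at least
$\theta J/256$ for the test point, and at most $\theta Je^{-\sqrt m/4}$ for an early point.
The fraction of points that are not early tends to zero. By Chebyshev's inequality,
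$p\to1$ and $q\to0$. The second part of Lemma~\ref{lem:flag} shows that coverage tends to
zero.

\subsection{Arbitrary algorithms}\label{app:any}

\paragraph{The process.}

Choose $h\in[m]$ and sets $E_1,\dots,E_B\subseteq[h]$. Point $i$ carries fair signs
$\xi_i^{k,b}$ for all $k\in[h]$ and $b\in[B]$, and a label $C_i$ uniform on $[B]$, all
independent. Define the checksums
\[
H_b=\prod_{k\in E_b}\xi_k^{k,b}.
\]
Point $i$ also carries a sign $\eta_i$. Given the past and its other coordinates, $\eta_i$
is fair if $i\le h$, and has mean $\theta H_{C_i}(i-h)/m$ if $i>h$. This drift is
$\theta$-bounded and $(2\theta/m)$-gradual. It therefore suffices to treat bounded drift,
and then to take $\theta=\min\{\eps m,1\}/2$ for gradual drift.

The \emph{voters} for $b$ are the kept positions $i$ with $(m+h)/2<i\le m$ and $C_i=b$.
There are at least $(m-h)/2$ positions in this range, and each has bias at least
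$\theta(m-h)/(2m)$. Suppose that $E_b\subseteq S$ and $k\in E_b$. Exchange positions $k$
and $m+1$ in the view, and compute from the resulting sequence
\[
\sigma_k^b=H_b\cdot\sign\Big(\sum_{i\text{ a voter for }b}\eta_i\Big).
\]
The test point occupies position $K$ of the view. If $k=K$, the exchange restores the
original sequence. If $k\ne K$, it puts $Z_K$ in position $k$. The computed checksum then
has the factor $\xi_K^{k,b}$. This is a fair sign that is independent of everything else
in the computation, and these signs are independent over $b$.

\paragraph{The rate.}

Take $h=\lfloor m/2\rfloor$, $\ell=\lfloor L/2\rfloor\ge\max\{1,L/4\}$ and
$B=\lfloor h/\ell\rfloor$. Let the $E_b$ be disjoint sets of size $\ell$. They cover at
least $m/8$ positions, and each is fully kept with probability at least
$1-\delta\ell\ge1/2$. Put $\phi_k=(1+\sigma_k^b)/2$ if $k\in E_b\subseteq S$, and
$\phi_k=1/2$ at all other positions.

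Given $S$ and $K$, the flag has mean $1/2$ at every position $k\ne K$, and mean at least
$1/2$ at position $K$. Hence
\[
p-q=\E\big[(1-1/N)(\phi_K-\tfrac12)\big]\ge\tfrac12\,\E\big[\phi_K-\tfrac12\big],
\]
since $\phi_K=1/2$ when $N=1$. In the original sequence, the number of voters for $b$ is
binomial, independent of the event $E_b\subseteq S$, with mean at least
$m/(8B)\ge\ell/4$. By the Paley--Zygmund inequality, it is at least $\ell/8$ with
probability at least $1/20$. Each voter has bias at least $\theta/4$, and given $S$, the
index $K$ equals each kept position with probability at least $1/(m+1)$.
By~\eqref{eq:majority},
\[
p-q\ge c_2\min\{1,\theta\sqrt L\}.
\]
Lemma~\ref{lem:flag} gives the lower bound.

\paragraph{Vanishing coverage.}

Let $\delta=0$ and $\theta^2m\to\infty$. Fix $\tau\in(0,1)$ and $B\ge1$. Take
$h=\lfloor(1-\tau)m\rfloor$ and $E_b=[h]$ for all $b$. Flag the positions $k\le h$ for which
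$\sigma_k^b=1$ for every $b$. With probability tending to one, each $b$ has at least
$\tau m/(4B)$ voters. Their biases are at least $\theta\tau/2$, so with probability tending
to one all $B$ majorities equal the true checksums. Hence $p\to1-\tau$, while
$q\le2^{-B}+1/(m+1)$. By Lemma~\ref{lem:flag}, the infimum of the coverage probability has
limit superior at most $\tau+2^{1-B}/\alpha$. Let $\tau\to0$ and $B\to\infty$. This completes
the proof of Theorem~\ref{thm:sharp}.\qed

\subsection{Proof of Proposition~\ref{prop:tv}}

Replace $\eps$ by $\min\{\eps,m^{-3/2}\}$, which preserves $\eps m^2\to\infty$. Let
$h=\lceil(1-\alpha/4)m\rceil$, and draw $X_1,\dots,X_h$ independently and uniformly from
$[0,1]$. Let $x_*$ be the image of $(X_1,\dots,X_h)$ under a fixed Borel isomorphism from
$[0,1]^h$ to $[2,3]$. For $i>h$, let $X_i=x_*$ with probability $\eps(i-h)$, and otherwise
draw $X_i$ uniformly from $[0,1]$, independently. Then $\dtv(P_i,P_{i+1})\le\eps$.

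If its input contains a feature in $[2,3]$, the algorithm decodes the smallest such feature.
It returns the function that is zero on the $h$ decoded values and one elsewhere. Otherwise
it returns zero. This algorithm is symmetric.

Some kept training feature equals $x_*$ with probability at least
$1-\exp\{-\eps(m-h)^2/4\}\to1$. Also $N\ge m/3$ with probability tending to one. On these
events the test residual is one almost surely. For large $m$, at most
$\alpha m/4+1\le\alpha N$ of the $N$ residuals are nonzero. The quantile
in~\eqref{eq:method} is then zero, and coverage fails.\qed

\end{document}
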